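# Minimax Limits for Locating Faint Boundaries in Photon-Limited Spectral Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krishnamurthy, Raginsky, and Willett reconstruct Poisson spectral images on the principle that all bands share the same spatial boundaries, so that pooling the bands reveals boundaries of low contrast. This paper determines how far that principle can be taken in their Hölder–Besov model. Let $\alpha,\gamma\in(0,1]$ be the smoothness of the surfaces and of the boundary, $\beta>0$ that of the spectra, and $n$ the exposure. Up to logarithmic factors, the smallest contrast at which the boundary can be located from unbinned photons is
$$\delta_n=n^{-1/\left(2+\frac{3+1/\gamma}{2\alpha}+\frac1{2\beta}\right)}.$$
Above this threshold we find the minimax Hausdorff risk, again up to logarithmic factors. It has as many as four regimes, and a polynomial-time estimator attains it when the class parameters and a lower bound on the contrast are known. For $\gamma>\beta/(\alpha+\beta)$ there is a polynomially wide range of contrasts in which the optimal error is a negative power of $n$, while every deterministic edge detector applied to the penalized partition reconstruction (without cycle-spinning) has worst-case error at least of order $(\log n)^{-2}$.

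**Key words.** spectral imaging, Poisson process, boundary estimation, minimax lower bounds, Besov spaces

**AMS subject classifications.** 62C20, 62G05, 62H35, 68U10

## 1. Faint boundaries in spectral images

Two adjacent materials can have the same total brightness and nearly the same spectrum. No single band then shows where they meet, and the evidence must be collected across wavelengths. This is easy if the difference between the two spectra is known, since one can project onto it. In general the difference is unknown and changes along the boundary, so it must be learned from the photons that are used to find the boundary.

Krishnamurthy, Raginsky, and Willett [13] pool the bands by giving them a common spatial partition. For Lipschitz boundaries they prove that the squared Hellinger risk of their estimator is within logarithmic factors of $\bar\delta_n^{\,2}$, where
$$\bar\delta_n=n^{-1/(2+2/\alpha+1/\beta)},$$
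and that no estimator has a better rate. These bounds say nothing about a boundary whose contrast is below $\bar\delta_n$, because erasing it costs less than the permitted error.

We make three contributions in the model of [13].

(a) We find, up to logarithmic factors, the contrast below which no method can locate the boundary.

(b) Above that contrast, we prove lower and upper bounds on the localization error that agree up to logarithmic factors.

(c) We prove that the estimator of [13] loses the boundary at contrasts below $\bar\delta_n/\log n$. This is polynomially short of the limit in (a) whenever $\gamma>\beta/(\alpha+\beta)$, which includes the Lipschitz case.

Sections 1.1 and 1.2 state the problem and review earlier work. Section 2 describes the estimator, section 3 states the risk bounds, and section 4 counts operations. Section 5 discusses the scope of the results. The proofs are in the appendices.

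### 1.1. Problem formulation

Write $x=(x_1,x_2)\in[0,1]^2$ for position and $\lambda\in[0,1]$ for wavelength. A function $H$ defines the boundary $\Gamma=\{x:x_2=H(x_1)\}$ and the region $G=\{x:x_2\le H(x_1)\}$. The scene is
$$f(x,\lambda)=f_1(x,\lambda)1_G(x)+f_2(x,\lambda)1_{G^c}(x).$$
We observe a Poisson process on $[0,1]^3$ with intensity $nf$. The scene has *contrast at least $\delta$* if
$$\|f_1(z,\cdot)-f_2(z,\cdot)\|_{L_2[0,1]}\ge\delta\qquad\text{for all }z\in\Gamma. \tag{1.1}$$
Let $\mathcal F_\delta$ consist of the Hölder–Besov scenes of section 3.1 that satisfy (1.1). With $d_H$ denoting Hausdorff distance, we study
$$\mathcal R_n(\delta)=\inf_{\widehat\Gamma}\sup_{\mathcal F_\delta}\mathbb E\,d_H(\widehat\Gamma,\Gamma).$$

Throughout, $\ell=\log n$. The letters $c,C$ denote positive constants that do not depend on $n$ or $\delta$ and may change from line to line.

### 1.2. Background review

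The minimax theory of boundary fragments in scalar images is due to Korostelev and Tsybakov [12]. At fixed contrast the exponent of the localization error is $\gamma/(\gamma+1)$. Recent work treats piecewise smooth boundaries with neural networks [10]. Ofir et al. [14] study detection thresholds for faint scalar edges of uniform contrast.

The closest results with many channels concern a change point on a line. Korostelev and Lepski [11] and Fischer and Picard [7] obtain a localization rate with two regimes, according to whether the jump vector can be estimated. The first two of our four regimes are the planar form of this phenomenon. Detection of dense and sparse high-dimensional changes is treated in [6, 15]. We use the combination of quadratic and coordinatewise tests familiar from that work, and the random-sign priors of nonparametric testing [9].

In those problems the mean is constant between changes. Here the spectra drift on both sides of the boundary, and the boundary can oscillate many times before they have drifted appreciably. The threshold and the other two regimes arise from this interaction, and to our knowledge they are new.

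One step of the threshold argument hides a Lipschitz path in noise. For that step we adapt the method of Arias-Castro, Candès, Helgason, and Zeitouni [1], which rests on the unpredictable paths of [2, 8].

## 2. Multiscale spatiospectral boundary estimation

The estimator compares the spectra of nearby rectangles and reports the places where they differ by more than spatial smoothness allows.

### 2.1. Scales

For $0<\delta\le1$, set
$$s=1+1/\gamma,\qquad a=\max(1,2\alpha),\qquad \mu=n\delta^2,\qquad \rho=\delta^{1/\alpha},\qquad K=\delta^{-1/\beta}.$$
A spectrum can change by $\delta$ over a distance $\rho$, and about $K$ wavelet coefficients describe it to accuracy $\delta$. A protrusion of the boundary of height $h$ can have area as small as $h^s$, up to a constant. Define
$$\Phi(t)=\begin{cases}\max\{1,(Kt^s)^{1/2}\},&0<t\le1,\\ \min\{(Kt^a)^{1/2},(Kt)^{a/(a+1)}\},&t\ge1.\end{cases}$$
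The function $\Phi$ is continuous and at least $1$, and $\Phi(t)t^{-s/2}$ is nonincreasing. Hence there is a unique $b=b_n(\delta)$ such that
$$\mu b^s=\Phi(b/\rho). \tag{2.1}$$
In terms of $\sigma=\mu\rho^s$, the solution is as follows.

| Regime | Range | $b_n(\delta)$ |
|---|---|---|
| I | $\sigma\ge K$ | $\mu^{-1/s}$ |
| II | $K^{1/2}\le\sigma\le K$ | $\rho\,(K/\sigma^2)^{1/s}$ |
| III | $K^{1-s/a}\le\sigma\le K^{1/2}$ | $\rho\,(K/\sigma^2)^{1/(2s-a)}$ |
| IV | $\sigma\le K^{1-s/a}$ | $\rho\,(K^a/\sigma^{a+1})^{1/((a+1)s-a)}$ |

The threshold $\delta_n$ is the contrast at which
$$\kappa:=\mu^2\rho^{s+2}/K=(\delta/\delta_n)^{4+(s+2)/\alpha+1/\beta} \tag{2.2}$$
equals $1$. The exponent in (2.2) exceeds $8$.

We record that
$$n^{-1/2}\le b\le n^{-c}\qquad\text{for }\delta_n\le\delta\le1. \tag{2.3}$$
The first inequality follows from $\Phi\ge1$. If $\sigma\ge K$, then $\mu\ge\delta^{-2}$, so $\mu\ge\sqrt n$ and the second follows. Otherwise $\delta\le n^{-c}$, and it suffices to show $b\le\sqrt\rho$. If $t=b/\rho>1$, then $\sigma t^s\le\sqrt K\,t$, while $\kappa\ge1$ means $\sigma^2\ge K\rho^{s-2}$. Together these give $t\le\rho^{-1/2}$.

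### 2.2. Estimation algorithm

Let $\{\psi_{jk}\}_{j\ge0}$ be a sufficiently regular orthonormal wavelet basis of $L_2[0,1]$ [4], with the scaling functions included in level $0$. Put
$$\omega=\delta/\ell^2,\qquad \tau=\delta/(\ell\sqrt K),\qquad u_j=\max\{1,(2^j/K)^{1/2}\}.$$
Only levels with $2^j\le\ell\tau^{-2}$ are used. Let $r_j$ be the largest power of two not exceeding $\ell^{-A_0}\rho u_j^{1/\alpha}$. Let $B$ be the smallest power of two not less than $\ell^{A_1}b$. The constants $A_0,A_1$ are chosen in Appendix A.

A *pair* at level $j$ is $P=(R,R')$, where $R,R'$ are nonoverlapping dyadic rectangles, translates of one another, with $\operatorname{diam}(R\cup R')\le10r_j$. Write $|P|$ for the area of $R$. A *chain* $\mathbf P=(P_1,\dots,P_m)$ is a sequence of equally spaced translates of a pair, whose $2m$ rectangles are dyadic and nonoverlapping. Its *footprint* is the convex hull of these rectangles, and $\nu(\mathbf P)=nm|P_1|$. A single pair is a chain.

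Split the photons at random into independent processes $Y^1,Y^2$ of intensity $nf/2$. For $e=1,2$, and for two level-$j$ chains of the same length, define
$$X^e_k(P)=\frac2{n|P|}\int(1_R-1_{R'})(x)\psi_{jk}(\lambda)\,dY^e,\qquad W(\mathbf P,\mathbf Q)=\frac1m\sum_{i=1}^m\langle X^1(P_i),X^2(Q_i)\rangle .$$
Call $(\mathbf P,\mathbf Q)$ *admissible* if
$$\nu(\mathbf Q)\ge\nu(\mathbf P)\ge\ell^5\omega^{-2},\qquad \nu(\mathbf P)\nu(\mathbf Q)\ge\ell^5m2^j\omega^{-4}. \tag{2.4}$$
We run all tests of the following three kinds.

1. **Energy test.** For admissible $(\mathbf P,\mathbf P)$, flag $\mathbf P$ if $W(\mathbf P,\mathbf P)>4\omega^2$.
2. **Guided test.** For admissible single pairs $(P,Q)$, flag $P$ if $W(P,Q)>2\omega\big(\sqrt{W(Q,Q)_+}+4\omega\big)$.
3. **Line test.** If $2^j>K$ and $n|P|\tau^2\ge\ell^5$, flag $P$ if $\|X^1(P)\|_\infty>\tau/2$.

In the guided test, a large pair $Q$ supplies the spectral direction along which a small pair $P$ is examined. The estimate $\widehat\Gamma$ is the union of the flagged footprints of diameter at most $10B$. If there are none, it is a fixed point of the square.

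## 3. Error analysis

### 3.1. Specification of the function class

Fix $\alpha,\gamma\in(0,1]$, $\beta,L>0$, and $0<C_-<1<C_+$. As in [13], let $1/p=\beta+1/2$ and use the Besov seminorm
$$|g|_{\mathcal B}^p=\int_0^1t^{-\beta p}\sup_{0<h\le t}\big\|\Delta_h^{\lfloor\beta\rfloor+1}g\big\|_p^p\,\frac{dt}t .$$
A scene belongs to $\mathcal F_\delta$ if it satisfies (1.1), its surfaces satisfy
$$C_-\le f_i\le C_+,\qquad |f_i(x,\lambda)-f_i(x',\lambda)|\le L|x-x'|^\alpha,\qquad |f_i(x,\cdot)|_{\mathcal B}\le L$$
for all $x,x',\lambda$, and $H:[0,1]\to[1/4,3/4]$ is Hölder-$\gamma$ with constant $L$.

### 3.2. Upper bound on the risk

**Theorem 3.1.** *There are constants $A_0,A_1,A$ such that, for large $n$ and all $\ell^A\delta_n\le\delta\le1$, the estimator of section 2.2 satisfies*
$$\sup_{\mathcal F_\delta}\mathbb E\,d_H(\widehat\Gamma,\Gamma)\le\ell^A\,b_n(\delta).$$

The proof is in Appendix A.

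### 3.3. Lower bounds on the risk

**Theorem 3.2.** *There are $c,\delta_*>0$ such that the following hold for large $n$.*

(i) *If $\delta_n\le\delta\le\delta_*$, then $\mathcal R_n(\delta)\ge c\,b_n(\delta)$.*

(ii) *If $\delta\le\ell^{-1/4}\delta_n$, then $\mathcal R_n(\delta)\ge c$. Moreover, for every test of $f\equiv1$ against $\mathcal F_\delta$, the two worst-case error probabilities sum to at least $1-o(1)$.*

The proof is in Appendix B. Both bounds also apply to voxel counts, which are functions of our observations. By (2.3), the risk drops from a constant to a negative power of $n$ as $\delta$ crosses a window of polylogarithmic width around $\delta_n$.

The scenes in the proof explain the regimes. Each has a thin protrusion of uncertain height. In regime I, the protrusion carries enough photons to reveal its contrast spectrum, and in regime II it reveals that spectrum only in part. In regimes III and IV, a protrusion taller than $\rho$ can escape detection. If $\alpha\le1/2$, these two regimes have the same formula, and the hardest contrast changes many times along the protrusion. If $\alpha>1/2$, the hardest contrast consists of narrow spectral lines. There is a bounded number of sets of such lines in regime III, and a long succession of them in regime IV. All four regimes occur above the threshold when, for example, $(\alpha,\beta,\gamma)=(1,3,1/2)$.

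### 3.4. A lower bound for the partition estimator

A candidate in [13] is given by a spatial quadtree, a spectral binary tree on each of its leaves, and a fixed number $r_*$ of polynomial coefficients per cell, each quantized to $\lceil\sqrt n\rceil$ levels. We regard candidates as voxelwise constant functions with values in $[0,C_+]$, on any grid, and assume that the constant $1$ is a one-cell candidate. The estimator $\widehat f$ maximizes the Poisson log likelihood minus
$$c_n=\tfrac{10}3\log2+\tfrac{r_*}2\log n$$
times the number of cells. This is the penalty (2.2) of [13], with the exposure in place of the observed count.

**Theorem 3.3.** *There is $c>0$ such that, for large $n$, all $\delta\le\bar\delta_n/\ell$, and every map $\Psi$ from candidates to nonempty subsets of the square,*
$$\sup_{\mathcal F_\delta}\mathbb E\,d_H\big(\Psi(\widehat f),\Gamma\big)\ge c\,\ell^{-2}.$$

The proof is in Appendix C. The ratio $\bar\delta_n/\delta_n$ is a positive power of $n$ exactly when $\gamma>\beta/(\alpha+\beta)$. For instance, $\alpha=\beta=\gamma=1$ gives $\delta_n=n^{-2/9}$ and $\bar\delta_n=n^{-1/5}$. Between these contrasts the optimal error is $n^{-1}\delta^{-7/2}$, up to logarithmic factors in the rate and the endpoints.

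## 4. Computational complexity

Since $\nu\le n$, condition (2.4) implies $m\le n^2$ and $|P_1|\ge n^{-3}$. A line test has $|P|\ge1/n$. A chain is determined by its length and three dyadic rectangles. For $\delta\ge\delta_n$ there are $O(\ell)$ levels, each of dimension polynomial in $n$. The number of tests, and the expected number of arithmetic operations and wavelet evaluations, are therefore polynomial in $n$. We have not tried to reduce the degree.

## 5. Discussion

For Lipschitz boundaries, the estimator of [13] is nearly optimal for reconstruction and still discards boundaries that can be located accurately. The quadratic tests used here detect that two spectra differ with fewer photons than it takes to estimate the difference. Theorem 3.2 shows that no other way of combining the bands gains a further power of $n$.

We have not determined the powers of $\log n$. Our estimator uses unbinned photons and depends on $\delta$ and the class parameters. Theorem 3.3 does not cover the average over shifts used in the experiments of [13].

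## Appendix A. Proof of Theorem 3.1

### A.1. Spectral levels

We use the following standard properties of the basis [3, 4, 5]. Level $j$ has at most $C2^j$ elements, and
$$\sum_k|\psi_{jk}|\le C2^{j/2},\qquad \|\psi_{jk}\|_1\le C2^{-j/2},\qquad \sum_{j,k}|\langle g,\psi_{jk}\rangle|^p\le C(\|g\|_2+|g|_{\mathcal B})^p .$$
Let $\theta^i_j(x)$ be the vector of level-$j$ coefficients of $f_i(x,\cdot)$, and let $d_j=\theta^1_j-\theta^2_j$. Note that $(\delta/\sqrt K)^{2-p}=\delta^2$.

**Lemma A.1.** *For $A_0$ and $n$ large, the following hold.*

(a) *At every $z\in\Gamma$, some level in use is **active**, meaning that $\|d_j(z)\|_2\ge c\delta/\sqrt\ell$ and $\|d_j(z)\|_\infty\ge\tau$.*

(b) *If $|x-x'|\le10r_j$, then $v=\theta_j^i(x)-\theta_j^i(x')$ satisfies $\|v\|_2\le\omega$. If also $2^j>K$, then $\|v\|_\infty\le\tau/10$.*

*Proof.* (a) The coefficients with $|d_{jk}|<\tau$ have total energy at most $C\tau^{2-p}=o(\delta^2)$. Since $|d_{jk}|\le C2^{-j/2}$, all other coefficients lie in the $O(\ell)$ levels in use. In one of these levels they have energy at least $c\delta^2/\ell$.

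(b) If $2^j\le K$, Bessel's inequality gives $\|v\|_2\le C\ell^{-\alpha A_0}\delta$. Otherwise
$$\|v\|_\infty\le C2^{-j/2}r_j^\alpha\le C\ell^{-\alpha A_0}\delta/\sqrt K,\qquad \|v\|_2^2\le C\|v\|_\infty^{2-p}\le C\ell^{-\alpha A_0(2-p)}\delta^2 .$$
Take $A_0$ large. ∎

Since $u_j\le\ell^{3/2}/\delta$, we may also assume that $\max_jr_j\to0$. Fix such an $A_0$.

### A.2. Concentration

Let $D(P)=\mathbb EX^e(P)$. This is the difference between the averages over $R$ and $R'$ of the level-$j$ coefficients of $f$. Put $M(\mathbf P)^2=m^{-1}\sum_i\|D(P_i)\|_2^2$.

**Lemma A.2.** *With probability at least $1-1/n$, all admissible $(\mathbf P,\mathbf Q)$ satisfy*
$$|W(\mathbf P,\mathbf Q)-\mathbb EW(\mathbf P,\mathbf Q)|\le\omega\big(\omega+M(\mathbf P)+M(\mathbf Q)\big),$$
*and all pairs in line tests satisfy $\|X^1(P)-D(P)\|_\infty\le\tau/10$.*

*Proof.* Write $\nu=\nu(\mathbf P)$, $\nu'=\nu(\mathbf Q)$, $\xi_i=X^1(P_i)-D(P_i)$, and $\zeta_i=X^2(Q_i)-D(Q_i)$. For fixed vectors $v_i$, Bernstein's inequality for Poisson integrals gives
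$$\Big|\frac1m\sum_i\langle\xi_i,v_i\rangle\Big|\le C\ell\bigg[\Big(\frac1{m\nu}\sum_i\|v_i\|_2^2\Big)^{1/2}+\frac{2^{j/2}}\nu\max_i\|v_i\|_\infty\bigg]. \tag{A.1}$$
The same holds for $\zeta_i$ with $\nu'$. By increasing $C$, the failure probability can be made smaller than any fixed power of $1/n$. Section 4 therefore permits a union bound over all tests.

Since $\|D(\cdot)\|_\infty\le C2^{-j/2}$, (A.1) and (2.4) bound the two terms of $W-\mathbb EW$ that are linear in the noise by $o(1)\,\omega(\omega+M(\mathbf P)+M(\mathbf Q))$.

For the remaining term, let $y=m2^j/\nu'=2^j/(n|Q_1|)$. Applied to one pair and one coordinate, (A.1) gives
$$2^{j/2}\max_i\|\zeta_i\|_\infty\le C\ell(\sqrt y+y). \tag{A.2}$$
We claim that $m^{-1}\sum_i\|\zeta_i\|_2^2\le C\ell^2y$. For $y\le1$ this follows from (A.2). For $y>1$, note that the rectangles of $\mathbf Q$ contain at most $C\ell\nu'$ photons, with the same high probability. Hence $m^{-1}\sum_i\|\zeta_i\|_1\le C\ell2^{j/2}$, and the claim follows from $\|\zeta_i\|_2^2\le\|\zeta_i\|_1\|\zeta_i\|_\infty$.

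Now condition on $Y^2$ and take $v_i=\zeta_i$ in (A.1). Since $\nu\ge1$ and $y/\nu\le\ell^{-5}\omega^4$, the bound is $C\ell^2(\sqrt{y/\nu}+y/\nu)=o(\omega^2)$.

For a line test, the analogue of (A.2) gives an error of at most $C\ell(\ell^{-5/2}\tau+2^{j/2}\ell^{-5}\tau^2)=o(\tau)$. ∎

We work on this event from now on.

### A.3. Behavior of the tests

*Every flagged footprint meets $\Gamma$.* A footprint that misses $\Gamma$ lies on one side of it. Lemma A.1(b) then gives $M(\mathbf P)\le\omega$, so $W(\mathbf P,\mathbf P)\le4\omega^2$. In a line test it gives $\|X^1(P)\|_\infty\le\tau/5$. In a guided test, $W(Q,Q)\ge(M(Q)-\omega)^2-2\omega^2$, so
$$W(P,Q)\le2\omega(M(Q)+\omega)\le2\omega\big(\sqrt{W(Q,Q)_+}+4\omega\big).$$
Thus no test flags it, and every point of a flagged footprint of diameter at most $10B$ is within $10B$ of $\Gamma$.

Say that a level-$j$ pair *straddles* $z'\in\Gamma$ if $j$ is active at $z'$, both rectangles lie within $10r_j$ of $z'$, and $R\subset G$, $R'\subset G^c$ up to null sets. Then $\|D(P)-d_j(z')\|_2\le2\omega$. If $2^j>K$, also $\|D(P)-d_j(z')\|_\infty\le\tau/5$. Consequently, whenever they are run:

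- A line test flags a straddling pair.
- A guided test flags $P$ if $P$ and $Q$ straddle the same $z'$, because $W(P,Q)$ and $W(Q,Q)$ both equal $(1+o(1))\|d_j(z')\|_2^2$.
- An energy test flags a chain in which a fraction at least $c/\ell$ of the pairs straddle boundary points, because then $M(\mathbf P)\ge c\delta/\ell\ge5\omega$.

### A.4. Every boundary point is found

Write $U\gtrsim V$ if $U\ge\ell^{-C}V$ with $C$ independent of $A_1$. Write $U\gg V$ if $U\gtrsim\ell^{A_1}V$. We take $A_1$ large enough to absorb the finitely many logarithmic losses below, and put $A=A_1+1$. With $t=B/\rho$, section 2.1 gives
$$\mu B^s\gg\Phi(t)\ge1,\qquad\kappa\gg1. \tag{A.3}$$
Also, $2^j\le Ku_j^2$ for every level.

Let $w(h)$ be the largest power of two not exceeding $\min\{h,(h/L)^{1/\gamma}\}$. Then $w(h)\asymp h^{1/\gamma}$, and $H$ oscillates by at most $h$ on intervals of length $w(h)$. For dyadic $h$ and $z'\in\Gamma$ of height in $[ih,(i+1)h)$, define the lower and upper rows to be
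$$[(i-2)h,(i-1)h]\quad\text{and}\quad[(i+2)h,(i+3)h]. \tag{A.4}$$
Their products with a dyadic interval of length $w(h)$ containing $z'_1$ form a pair $P_h(z')$, whose rectangles lie on opposite sides of $\Gamma$. All heights $h$ used below tend to zero, so these rectangles lie in the square.

Fix $z\in\Gamma$. We distinguish three cases.

**Case 1: some $z'\in\Gamma$ within $6B$ of $z$ has an active level $j$ with $r_j\ge B$.** Both $P=P_B(z')$ and $Q=P_{r_j}(z')$ straddle $z'$. The first condition in (2.4) follows from (A.3). The second holds if
$$(\mu B^s)^2(r_j/B)^s\gg Ku_j^2. \tag{A.5}$$
If $t\le1$, the left side is $\gg K(r_j/\rho)^s$, and (A.5) follows since $s\ge2\alpha$. If $t>1$ and $\Phi(t)^2=Kt^a$, it is $\gg Kt^{2\alpha}(r_j/B)^{2\alpha}=K(r_j/\rho)^{2\alpha}$, and (A.5) follows again. In these situations the guided test flags $P$.

Otherwise $t>1$ and $\Phi(t)^2<Kt^a$. This forces $t^a>K$ and $\Phi(t)\ge K$, so $n|P|\tau^2\gg1$. Moreover, $r_j\ge B>\rho$ forces $2^j>K$. The line test flags $P$.

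In the other two cases, every level active within $6B$ of $z$ has $r_0\le r_j<B$. Let $I$ be a closed dyadic interval of length $r_0$ containing $z_1$.

**Case 2: $|H-z_2|\le5B$ on $I$.** Divide $I$ into $T=r_0/w(r_0)\lesssim\rho^{2-s}$ equal columns. Among the boundary points above their left endpoints, let $z'$ have median height. Let $j$ be active at $z'$, and form the rows (A.4) with $h=r_j$.

At least $T/2$ columns have their lower rectangle in $G$, and at least $T/2$ have their upper rectangle in $G^c$. Pair the lower rectangle of column $i$ with the upper rectangle of column $i+k$, for all $i$ for which both exist. There are fewer than $2T$ offsets $k$, so one of the resulting chains contains at least $T/8$ pairs that straddle $z'$. For this chain $m\le T$ and $\nu\ge cnr_0r_j$. Therefore
$$(\nu\delta^2)^2\gtrsim\mu^2\rho^4u_j^2=\kappa\rho^{2-s}Ku_j^2\gg m2^j .$$
The chain is admissible, and the energy test flags it.

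**Case 3: $|H-z_2|$ exceeds $5B$ somewhere on $I$.** Follow $\Gamma$ from $z$, within $I$, until its height first differs from $z_2$ by $5B$. Necessarily $w(B)\le r_0$. Take dyadic columns of width $w(B)$ in $I$ that contain the two ends of this arc. There is a dyadic interval $I'$ of heights, of length $B$, over which one column lies in $G$ and the other in $G^c$.

For each $y\in I'$, choose a point of the arc at height $y$ and a level $j(y)$ active there. The dyadic rows of height $r_{j(y)}$ containing $y$ cover $I'$. There are $O(\ell)$ levels, so for some $j$ the rows of that level cover a fraction at least $c/\ell$ of $I'$. Cut the two columns over $I'$ into $m=B/r_j$ rows. This gives a chain with $\nu\asymp nB^s$ in which a fraction at least $c/\ell$ of the pairs straddle boundary points.

Put $u=u_j$, $t_1=\max(t,u^{1/\alpha})\ge1$, and $\Phi_1=\Phi(t_1)$. Since $r_j<B$, we have $t_1\lesssim t$. Hence
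$$\mu B^s\gg\Phi_1,\qquad Km\lesssim Kt_1u^{-1/\alpha},\qquad m2^j\lesssim Kt_1u^{2-1/\alpha}.$$
The energy test is run if $m2^j\lesssim\Phi_1^2$. Since $1\le u\le t_1^\alpha$, we have $t_1u^{2-1/\alpha}\le t_1^a$. This settles the case $\Phi_1^2=Kt_1^a$.

Otherwise $a=2\alpha>1$ and $Kt_1=\Phi_1^{1+1/a}$. If $u^2\le\Phi_1$, then again $m2^j\lesssim\Phi_1^2$. If $u^2>\Phi_1$, then $2^j>K$ and $Km\lesssim\Phi_1$. Each pair then has $n|P|\tau^2\gtrsim\mu B^s/(Km)\gg1$, so the line test flags a straddling pair.

In every case, a flagged footprint of diameter at most $10B$ lies within $20B$ of $z$. Thus $\mathbb E\,d_H(\widehat\Gamma,\Gamma)\le20B+\sqrt2/n$, and (2.3) completes the proof. ∎

## Appendix B. Proof of Theorem 3.2

For $\delta\le1/10$ we construct scenes of contrast at least $\varepsilon\delta/\sqrt2$, where $\varepsilon$ is a small constant. The theorem follows by applying the constructions to $\sqrt2\delta/\varepsilon$. This changes $b$ and $\kappa$ by bounded factors, since both are continuous and piecewise monomial in $\delta$.

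We use two standard facts. First, suppose that any boundary from one prior is at distance at least $h$ from any boundary from a second prior. Then the minimax risk is at least $(h/2)(1-\mathrm{TV})$, where $\mathrm{TV}$ is the total variation distance between the two mixture laws. Second, let $f$ be random and $f_*$ fixed, with $f-f_*$ supported where $f_*=1$. The chi-square divergence of the mixture from the law under $f_*$ satisfies
$$1+\chi^2=\mathbb E\exp\big(n\langle f-f_*,f'-f_*\rangle\big). \tag{B.1}$$
Primes denote independent copies in this appendix.

### B.1. Random spectra

Fix $\varphi\in C_c^\infty(0,1)$ with $\int\varphi=0$ and $\|\varphi\|_2=1$. Given $u\ge1$, divide one third of the spectral axis into $\lceil K\rceil$ groups of $\lceil u^2\rceil$ slots, all of the same width $w_0$. Independently in each group $k$, choose a uniform slot and a uniform sign $\eta_k$. Let $\varphi_k$ be the $L_2$-normalized copy of $\varphi$ on that slot, and set
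$$V=\delta\lceil K\rceil^{-1/2}\sum_k\eta_k\varphi_k .$$
Then $\|V\|_2=\delta$ and $\|V\|_\infty\le C\delta u$. With $k_0=\lfloor\beta\rfloor+1$, disjointness of the slots gives
$$\|\Delta_h^{k_0}V\|_p^p\le C\delta^pK^{1-p/2}w_0^{1-p/2}\min(1,h/w_0)^{k_0p}.$$
Since $1-p/2=\beta p$, integration yields $|V|_{\mathcal B}\le C$. Furthermore,
$$\mathbb Ee^{y\langle V,V'\rangle}=\Big(1+\frac{\cosh(y\delta^2/\lceil K\rceil)-1}{\lceil u^2\rceil}\Big)^{\lceil K\rceil}\le\exp\Big(\frac{y^2\delta^4}{Ku^2}\Big) \tag{B.2}$$
if $|y|\delta^2\le K$. When $u=1$, the bound holds for every real $y$.

Let $V_0$ be a fixed realization in the first third. Let $V_1,V_2,\dots$ be independent, in the second third for odd indices and in the last third for even indices. Put $T_0(y)=\min\{1,(1-y)_+\}$ and $T_i(y)=(1-|y-i|)_+$ for $i\ge1$. Define
$$S(y,\lambda)=\varepsilon\sum_{i\ge0}T_i(y)V_i(\lambda).$$
For every $y$ we have $\|S(y,\cdot)\|_2\ge\varepsilon\delta/\sqrt2$ and $|S(y,\cdot)|_{\mathcal B}\le C\varepsilon$.

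Let $r=\rho u^{1/\alpha}$, which will be at most $1$. As a function of $y$, $S(y/r,\lambda)$ is bounded by $C\varepsilon r^\alpha$ and has Lipschitz constant at most $C\varepsilon r^{\alpha-1}$. It is therefore Hölder-$\alpha$ with constant $C\varepsilon$. This remains true after multiplication by a bounded, $C/r$-Lipschitz function of $x$. All surfaces below thus satisfy the conditions of section 3.1 when $\varepsilon$ is small.

### B.2. Thin protrusions: proof of (i)

Write $t=b/\rho$, $\Phi=\Phi(t)=\mu b^s$, and $h=\max(b,\rho)$. Consider
$$H^1(x_1)=\tfrac12+\big(h+b-L|x_1-\tfrac12|^\gamma\big)_+,\qquad H^0=\min\{H^1,\tfrac12+h\}.$$
By (2.3), these are allowed boundaries. Their graphs are at distance at least $b$. Call the regions below them $G^1$ and $G^0$. Under both priors take
$$f_1=1+S\big((x_2-\tfrac12)/r,\lambda\big),\qquad f_2=1,$$
where $r\le h$ is chosen below. Let $f_*$ be the scene obtained by deleting the terms $V_i$ with $i\ge1$. It is the same for both boundaries, because $r\le h$. It remains to show that the two mixtures are close.

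**Suppose $t\ge1$.** Choose
$$u^2=\begin{cases}1,&\alpha\le1/2,\\ t^a,&\alpha>1/2,\ t^a\le K,\\ \Phi,&\alpha>1/2,\ t^a>K,\end{cases}\qquad m=b/r=tu^{-1/\alpha}.$$
In the three cases $m$ equals $t$, $1$, and $\Phi/K$, respectively. In each of them
$$m\ge1,\qquad\Phi\le Km,\qquad\Phi^2=Kmu^2 .$$
For either region $G^e$, the numbers $Z_i=\int_{G^e}T_i((x_2-\frac12)/r)^2dx$, $i\ge1$, are at most $Cb^s/m$, and at most $3m$ of them are nonzero. Different terms of $S$ have disjoint supports in $(y,\lambda)$. Also $\varepsilon^2\mu Z_i\le C\varepsilon^2\Phi/m\le K$. Hence (B.1) and (B.2) give
$$1+\chi^2=\prod_{i\ge1}\mathbb Ee^{n\varepsilon^2Z_i\langle V_i,V_i'\rangle}\le\exp\Big(\frac{C\varepsilon^4\Phi^2}{Kmu^2}\Big)=e^{C\varepsilon^4}.$$
For small $\varepsilon$, both mixtures are within $1/4$ of the law under $f_*$ in total variation.

**Suppose $t<1$.** Take $u=1$, so that $r=h=\rho$. The only random spectra that affect the scene are $V_1$ and $V_2$. The observations in their $2\lceil K\rceil$ slots are independent, and the remaining observations have the same law under both priors.

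In one slot the scene is $1+\eta g1_{G^e}$, where $\eta$ is a uniform sign, $|g|\le1$, and
$$n\|g1_{G^0}\|_2^2\le C\sigma/K,\qquad q:=n\|g1_{G^1\setminus G^0}\|_2^2\le C\varepsilon^2\Phi/K .$$
The observations outside $G^1\setminus G^0$ have the same law under both priors. Let $\mathbb P_\pm$ be their law given $\eta=\pm1$, and let $\bar\eta$ be the resulting posterior mean of $\eta$. Then
$$\mathbb E\bar\eta^2=\frac12\int\frac{(d\mathbb P_+-d\mathbb P_-)^2}{d\mathbb P_++d\mathbb P_-}\le\int\big(\sqrt{d\mathbb P_+}-\sqrt{d\mathbb P_-}\big)^2\le2n\|g1_{G^0}\|_2^2,$$
and also $\mathbb E\bar\eta^2\le1$.

Conditionally on these observations, the likelihood ratio on $G^1\setminus G^0$ is a mixture over the two signs with weights $(1\pm\bar\eta)/2$. By (B.1), its second moment is $\cosh q+\bar\eta^2\sinh q$. Since $\Phi^2\le K$, we have $q\le1$. Multiplying over the slots bounds the divergence between the two mixtures:
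$$\log(1+\chi^2)\le C\varepsilon^2\big[\Phi^2/K+\Phi\min(1,\sigma/K)\big].$$
Here either $\Phi=1$, or $\Phi^2=Kt^s$ and therefore $\Phi\sigma=K$. The bracket is at most $2$, so a small $\varepsilon$ proves (i).

### B.3. A hidden rough boundary: proof of (ii)

The classes grow as $\delta$ decreases, so we may assume $\delta\asymp\ell^{-1/4}\delta_n$. By (2.2), $\kappa=o(\ell^{-2})$. The boundary will be an unpredictable Lipschitz path plus fine oscillations. The surfaces will cancel the average effect of those oscillations.

**The path.** Let $J=\lceil\log_2(4/\rho)\rceil=O(\ell)$. For $0\le l<J$, let $\pi_l$ be the linear interpolation of independent uniform $[0,2^{-l}]$ values at the nodes $2^{-l}\mathbb Z$, independently over $l$. The function $\pi=J^{-1}\sum_l\pi_l$ is $1$-Lipschitz with values in $[0,1]$.

Put $y_i=(i-1)\rho$ for $1\le i\le\lceil1/\rho\rceil+1$. Call $i$ an *encounter* if $|\pi(y_i)-\pi'(y_i)|\le3\rho$, and let $\mathcal N$ be the number of encounters. We claim that
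$$\mathbb E\binom{\mathcal N}k\le(CJ^2)^k\qquad(k\ge1). \tag{B.3}$$

Fix $i_1<\dots<i_k$ with $k\ge2$, and let $h=(i_k-i_{k-1})\rho\in[\rho,2]$. Choose $l$ with $h/4<2^{-l}\le h/2$. The variable at the level-$l$ node nearest to $y_{i_k}$ affects $\pi$ at none of the earlier points. Its contribution to $\pi(y_{i_k})$ is uniform on an interval of length at least $h/(8J)$. Given all other variables, $i_k$ is therefore an encounter with probability at most $48J/(i_k-i_{k-1})$.

Remove the indices one at a time in this way. A level-$0$ node shows that $i_1$ is an encounter with probability at most $12J\rho$. Summing over $i_1$ and the gaps proves (B.3).

**The oscillations.** Let $w=\rho^{1/\gamma}\le\rho$, and let $U_q$, $q\in\mathbb Z$, be independent and uniform on $[0,1)$. With braces denoting fractional part, define
$$\xi((q+y)w)=\operatorname{dist}\big(U_q+y\{U_{q+1}-U_q\},\mathbb Z\big),\qquad0\le y\le1 .$$
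This function is $1/w$-Lipschitz and takes values in $[0,1/2]$, so $\rho\xi$ is Hölder-$\gamma$ with constant $1$. Since $U_q$ and $\{U_{q+1}-U_q\}$ are independent, $\xi(x_1)$ is uniform on $[0,1/2]$ for every $x_1$.

**The scene.** Let $c_0=\min(L,1)/16$ and $h_0\in\{1/4,1/2\}$. Set
$$H=h_0+c_0(\pi+\rho\xi),\qquad F(x)=\mathbb P\big(H(x_1)\ge x_2\mid\pi\big).$$
Then $H$ is an allowed boundary with values in $[h_0,h_0+1/8]$, and $F$ is $C/\rho$-Lipschitz. Take $u=1$ and
$$v=S(1+x_1/\rho,\lambda),\qquad f_1=1+(1-F)v,\qquad f_2=1-Fv. \tag{B.4}$$
Thus $f=1+gv$, where $g=1_G-F$ has conditional mean zero given $\pi$. The function $g$ vanishes outside a strip of height $c_0\rho/2$ above the graph of $h_0+c_0\pi$.

**The second moment.** Put $Z_i=\int T_i(1+x_1/\rho)^2gg'\,dx$. Apply (B.1) with $f_*=1$, and then (B.2), to obtain
$$1+\chi^2\le\mathbb E\exp\Big(\frac{\mu^2}K\sum_iZ_i^2\Big).$$
Unless $i$ is an encounter, the two strips are disjoint over the support of the $i$th tent, and $Z_i=0$.

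Condition on $\pi,\pi',\xi'$. Then $Z_i$ has mean zero and depends only on the $U_q$ with $|qw-y_i|\le2\rho$. There are at most $5\rho/w$ of these, and changing one changes $Z_i$ by at most $2w\rho$. By the bounded differences inequality, $Z_i$ is sub-Gaussian with variance proxy $C\rho^3w$. Since $\mu^2\rho^3w/K=\kappa\to0$,
$$\mathbb E\big[e^{5\mu^2Z_i^2/K}\mid\pi,\pi',\xi'\big]\le e^{C\kappa}.$$
The $Z_i$ in each residue class modulo $5$ are conditionally independent. Hölder's inequality over the five classes, followed by (B.3), gives
$$1+\chi^2\le\mathbb Ee^{C\kappa\mathcal N}=\sum_{k\ge0}(e^{C\kappa}-1)^k\,\mathbb E\binom{\mathcal N}k\le\sum_{k\ge0}(C\kappa J^2)^k\longrightarrow1 .$$
For either $h_0$, the mixture therefore approaches the law under $f\equiv1$ in total variation. This proves the assertion about tests. Boundaries with different $h_0$ are at distance at least $1/8$, which proves the risk bound. ∎

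## Appendix C. Proof of Theorem 3.3

We show that every sufficiently flat Lipschitz boundary belongs to a scene on which $\widehat f$ has only $O(\ell)$ cells with high probability. There are too few such reconstructions to describe all these boundaries. As in Appendix B, a constant factor in the contrast is immaterial, so we take $\delta\asymp\bar\delta_n/\ell$. Then $\mu\rho^2/K=O(\ell^{-4})$.

Fix a $c_0$-Lipschitz function $H$ with values in $[1/4,3/4]$. With $v$ as in (B.4), let
$$f_1=1+\big(1-|x_2-H(x_1)|/\rho\big)_+\,v,\qquad f_2=1 .$$
Then $f-1=\sum_{i,k}\eta_{ik}e_{ik}$, where the signs are independent and the functions $e_{ik}$ have disjoint supports. They satisfy $n\|e_{ik}\|_2^2\le2\mu\rho^2/K\le C\ell^{-4}$.

For a candidate $g$, let $\Lambda_g$ be its likelihood divided by that of the constant $1$. Put $\vartheta=1-\ell^{-2}$. Averaging over the photons and the signs gives
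$$\mathbb E\Lambda_g^\vartheta=\exp\Big(n\int[g^\vartheta-1-\vartheta(g-1)]\Big)\prod_{i,k}\cosh\big(n\langle e_{ik},g^\vartheta-1\rangle\big).$$
For values in $[0,C_+]$, we have
$$g^\vartheta-1-\vartheta(g-1)\le-c\ell^{-2}(g-1)^2,\qquad|g^\vartheta-1|\le|g-1|.$$
By $\cosh y\le e^{y^2/2}$ and Bessel's inequality, it follows for large $n$ that
$$\mathbb E\Lambda_g^\vartheta\le\exp\big(n(C\ell^{-4}-c\ell^{-2})\|g-1\|_2^2\big)\le1 .$$
A candidate with $k$ cells can be selected only if $\log\Lambda_g\ge(k-1)c_n$. By Markov's inequality, this has probability at most $e^{-\vartheta(k-1)c_n}$.

A partition with $k$ cells is determined by a plane tree with $k$ leaves whose internal nodes have two or four children. The generating function of these trees satisfies $\mathcal T(y)=y+\mathcal T(y)^2+\mathcal T(y)^4$. Since $\frac15+(\frac25)^2+(\frac25)^4<\frac25$, induction on the height gives $\mathcal T(1/5)\le2/5$. Thus there are at most $5^k$ such trees. Because $\frac{10}3\log2-\log5>0.7$, the number of candidates with $k$ cells is at most
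$$5^k\lceil\sqrt n\rceil^{r_*k}\le e^{k(c_n-2/3)}.$$
Since $(1-\vartheta)c_n\to0$, we conclude that
$$\mathbb P(\widehat f\text{ has }k\text{ cells})\le e^{c_n-k/2}.$$

Let $\mathcal S$ be the set of candidates with at most $4c_n$ cells. It does not depend on $H$, and $|\mathcal S|\le e^{C\ell^2}$. By the last display, for each $H$ some choice of signs gives a scene with $\mathbb P(\widehat f\in\mathcal S)\ge1/2$.

Finally, place $\lfloor c_0/(8h)\rfloor$ disjoint triangular bumps of height $4h$ and slope $c_0$ on the line $x_2=1/2$. Keeping or omitting each bump gives $2^{\lfloor c_0/(8h)\rfloor}$ boundaries at mutual Hausdorff distance greater than $2h$. Take $h=c\ell^{-2}$, with $c$ so small that their number exceeds $|\mathcal S|$. Each set $\Psi(g)$ is within $h$ of at most one of them. Some boundary is therefore farther than $h$ from $\Psi(g)$ for every $g\in\mathcal S$. On the corresponding scene, the risk is at least $h/2$. ∎
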